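# Active clustering with bandit feedback beyond the Euclidean gap

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Active Clustering Problem, $N$ arms with $d$-dimensional subGaussian feedback fall into $K$ groups of equal mean, and the groups must be recovered with probability $1-\delta$ from few pulls. Thuot, Carpentier, Giraud and Verzelen bounded the budget in terms of the Euclidean gap between the centers, and their bound grows like $\sqrt d$. We determine the minimax expected budget, up to numerical constants, for every profile of the differences between centers, from dense to sparse, and for every minimal group size. Their rate is the dense case. For sparse differences, the dependence on $d$ becomes logarithmic. When the groups have comparable sizes, the optimal budget is attained in polynomial time, and knowledge of the profile can be dispensed with at a doubly logarithmic cost.

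## 1 Introduction

In the **Active Clustering Problem (ACP)** of Yang, Zhong and Tan [1], each of $N$ arms has an unknown mean in $\mathbb R^d$. These means take exactly $K$ values, called the centers. A pull of an arm returns a noisy copy of its mean. The learner chooses the pulls sequentially and must sort the arms by mean, with error probability at most $\delta$. The number $\tau$ of pulls is the budget.

Write $L=\log(N/\delta)$. Suppose that the noise level is $\sigma$, that the centers are at Euclidean distance at least $\Delta$, and that each group holds at least $\theta N\ge\log K$ arms. Thuot, Carpentier, Giraud and Verzelen [2, Theorem 4.1] show that their algorithm ACB has an expected budget of order at most
$$
N+\frac{\sigma^2}{\Delta^2}\Big[NL+\sqrt{dKNL}+\frac{\sqrt d\,\log K}{\theta}\Big].\tag{1}
$$
They also prove that all terms but the last are necessary.

**High-dimensional setting.** The lower bound of [2] obtains the factor $\sqrt d$ by spreading the difference between two centers over all coordinates. Groups often differ mostly on a few unknown features, and (1) gains nothing from this. In batch clustering, taking full advantage of sparsity is believed to be computationally hard, even for two groups [3, 4]. We ask two questions.

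1. How does the optimal budget depend on the way the differences between centers are spread over the coordinates?
2. Can an efficient algorithm attain this budget without being told how they are spread?

**Contributions.** Let $\|u\|_{(s)}$ be the Euclidean norm of the $s$ largest entries of $u$ in absolute value. For $u\neq0$ and $x>0$, set
$$
\psi_x(s)=x+s\log\Big(1+\frac{\sqrt{dx}}{s}\Big),\qquad D_u(x)=\sigma^2\min_{1\le s\le d}\frac{\psi_x(s)}{\|u\|_{(s)}^2}.\tag{2}
$$

1. Fix any vector $v\ne0$. Consider the environments in which every difference between two centers is at least as large as $v$ in all the norms $\|\cdot\|_{(s)}$. With $m=\theta N\wedge\log K$, we prove that the minimax budget is of order
$$
N+K\,D_v\Big(\frac{NL}{K}\Big)+\frac1\theta\min\Big\{m\,D_v\Big(\frac{\log K}{m}\Big),\ D_v\Big(m\log\frac1\theta\Big)\Big\}.\tag{3}
$$
This holds for all $N\ge2K$ and all feasible $\theta$, under a weaker noise assumption than in [2]. A constant vector $v$ gives back (1). If instead each difference has norm at least $\Delta$ on some set of $s\le d^{0.49}$ coordinates, (3) becomes
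$$
N+\frac{\sigma^2}{\Delta^2}\Big[NL+\frac{s\log(2d)}{\theta}\Big].\tag{4}
$$

2. When the group sizes are within a constant factor of each other, our algorithm attains (3) in polynomial time. A variant that knows neither $v$ nor $\theta$ does so up to a doubly logarithmic term. For arbitrary sizes, we attain (3) in quasi-polynomial time, and within a factor $O(\log K)$ in polynomial time. The polynomial-time bound never exceeds the order of (1).

**Related literature in clustering and testing.** Low-degree barriers for sparse batch clustering are proved in [3, 4]. The function $\psi_x$ comes from sparse detection: see [5] for $x=1$, and [6, 7] for the dependence on $x$. Selecting features before applying a linear rule is classical in sparse supervised classification [8]. Trade-offs between training and test samples over $\ell_p$ bodies appear in [9]. Our scan over subsets of arms is borrowed from submatrix detection [10, 11]. In all these works, the design is fixed in advance.

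**Sequential literature related to ACP.** The regime $\delta\to0$ is treated in [1], and a kernel version of the problem in [12]. The closest work is [2], from which we take three ideas: finding representatives before classifying, rejecting candidates through tests of growing size, and swapping two arms in the lower bound. Graf, Thuot and Verzelen [13] also adapt to the profile of a gap vector, by doubling a budget until a useful feature is certified. They have two groups and observe one coordinate per pull, and their bounds carry polylogarithmic factors. Our grid over $\theta$ follows [2, 14].

**Outline.** Section 2 fixes the model. Section 3 states the lower bound, and Section 4 gives the algorithms and the upper bound. Section 5 draws the consequences. Complete proofs are in the appendices.

## 2 Setting and notation

**The sequential and active setting.** Each pull of arm $a\in[N]$ returns an independent sample from a distribution $\nu_a$ on $\mathbb R^d$ with mean $\mu_a$. A random vector $X$ has *variance proxy* $\sigma^2$ if $\mathbb E e^{\langle u,X-\mathbb EX\rangle}\le e^{\sigma^2\|u\|^2/2}$ for all $u$.

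**Assumption 2.1.** Every $\nu_a$ has variance proxy $\sigma^2$.

The noise assumption of [2] implies this one. It requires in addition independent coordinates after a linear map.

**Assumption 2.2.** The means take exactly $K$ values $\mu(1),\dots,\mu(K)$, and $N\ge2K\ge4$.

**The Active Clustering Problem.** Let $G^*$ be the partition of the arms by mean, and let $\theta_*N$ be the size of its smallest group. The learner knows $N,K,d,\sigma$ and may randomize. A strategy is $\delta$-PAC on a class $\mathcal E$ if, on each environment of $\mathcal E$, it stops and returns $G^*$ (up to labels) with probability at least $1-\delta$. We write $T^*(\delta,\mathcal E)$ for the infimum of $\sup_{\nu\in\mathcal E}\mathbb E_\nu[\tau]$ over such strategies.

We say that $u$ *dominates* $v$ if $\|u\|_{(s)}\ge\|v\|_{(s)}$ for all $s$. For $v\neq0$ and $\theta\in[1/N,1/K]$, let $\mathcal E(v,\theta)$ be the class of environments with $\theta_*\ge\theta$ in which every difference $\mu(j)-\mu(j')$, $j\neq j'$, dominates $v$.

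For example, let $v^{(s)}$ have $s$ entries equal to $\Delta/\sqrt s$ and the others zero. Then $u$ dominates $v^{(s)}$ exactly when $\|u\|_{(s)}\ge\Delta$. The case $s=d$ is the separation condition of [2]. Since $\psi_x(r)$ increases and $\psi_x(r)/r$ decreases in $r$,
$$
D_{v^{(s)}}(x)=\sigma^2\psi_x(s)/\Delta^2.\tag{5}
$$

For a single environment, put $D_\nu=\max_{j\ne j'}D_{\mu(j)-\mu(j')}$. Thus $D_\nu\le D_v$ on $\mathcal E(v,\theta)$. Each of these functions $D$ satisfies
$$
D(x)\le D(ax)\le aD(x)\qquad(a\ge1),\tag{6}
$$
which we use freely. Given $D$ and $\theta$, we set $m=\theta N\wedge\log K$ and
$$
T_{\rm cl}=K\,D\Big(\frac{NL}K\Big),\qquad T_{\rm one}=\frac m\theta D\Big(\frac{\log K}m\Big),\qquad T_{\rm pool}=\frac1\theta D\Big(m\log\frac1\theta\Big).
$$
The letters $c,C$ and the symbols $\lesssim,\asymp$ refer to numerical constants.

## 3 Lower bound on the budget

**Theorem 3.1.** *There is a numerical constant $c>0$ such that, for all $\delta\le1/12$ and all $v,\theta$ with $\mathcal E(v,\theta)\ne\emptyset$,*
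$$
T^*(\delta,\mathcal E(v,\theta))\ge c\,\big(N+T_{\rm cl}+T_{\rm one}\wedge T_{\rm pool}\big),
$$
*where $D=D_v$. The bound holds already for Gaussian noise with covariance $\sigma^2I_d$.*

The term $T_{\rm cl}$ is the cost of classifying all arms once a member of each group is known. The last term is the cost of finding these members. One can test arms one at a time, or pool the samples of several arms to learn the relevant coordinates. The theorem says that no strategy improves on the better of these two methods.

*Sketch of proof.* From $v$ we build a prior on the difference between two centers, together with one $\chi^2$ bound that serves for all terms (Lemma A.3). Swapping two arms between neighboring groups then gives $N+T_{\rm cl}$.

For the last term, we hide small groups inside half of about $2\sqrt K$ large ones. We show that a strategy with too small a budget overlooks one additional small group with probability larger than $K^{-1/2}$, which a counting argument rules out. The difficulty is that the strategy chooses adaptively which arms to pull often, and the event that it avoids the whole additional group is rare. We therefore plant a group twice as large, and show that half of it is avoided. We then show that the other half can be erased at a bounded $\chi^2$ cost. Appendix A contains the full proof.

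## 4 SPC and upper bound on the budget

Our algorithm SPC (Screen, Project, Certify) compares arms along learned directions. Its subroutines receive a budget $B$ and never use $v$.

### 4.1 Warm-up: optimal active clustering with known $v,\theta$

**Estimating directions.** The map $\mathrm{Dir}_n(Y,Y',Y'')$ acts on three vectors of $\mathbb R^d$. For $j=0,\dots,\lfloor\log d\rfloor$, let $Q_j$ index the $q_j=\lceil de^{-j}\rceil$ largest entries of $Y$ in absolute value. Let $w_j=Y'_{Q_j}/\|Y'_{Q_j}\|$, where $Y'_Q$ is $Y'$ with the entries outside $Q$ set to zero, and $0/0=0$. The map returns the $w_j$ that maximizes
$$
\langle w_j,Y''\rangle-2\sigma\sqrt{2j/n}.
$$
Ties are broken by index, so $\mathrm{Dir}_n$ is odd. Given three batches of $n$ samples from each of two arms, their *direction* is $\mathrm{Dir}_n$ applied to the three differences of batch means.

**Search subroutine.** $\mathrm{Search}(B,\theta,\text{rule})$ looks for one representative of each group. Put $k=\lceil\theta N\wedge32\log K\rceil$. If $\theta N\le32\log K$, the *candidates* are the $M=N$ arms. Otherwise they are $M=\lceil2k/\theta\rceil$ independent uniform arms, and repeated arms count as separate candidates with separate samples. If $B<M$, the routine fails at once. Otherwise, set
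$$
t=\lceil B/M\rceil,\qquad J=\lceil Mt/K\rceil,\qquad \varepsilon=6\sigma\sqrt{\log(M)/t}.
$$
Compute a mean $\hat\mu_i$ of $t$ samples for each candidate $i$. To *promote* a candidate is to draw three batches of $J$ samples from it, unless this was done before. Two promoted candidates have a direction $w_{ii'}=-w_{i'i}$.

The set $\mathcal R$ of representatives starts with the first candidate, which is promoted. Candidate $i$ belongs to the *cell* of $b\in\mathcal R$ if
$$
|\langle w_{bb'},\hat\mu_i-\hat\mu_b\rangle|\le\varepsilon\quad\text{for all }b'\in\mathcal R\setminus\{b\}.
$$
Repeat the following until $|\mathcal R|=K$, then return $\mathcal R$.

1. If some candidate is in no cell, propose it. Otherwise obtain a proposal from the rule.
2. Promote the proposal $i$. Add it to $\mathcal R$ if $i\notin\mathcal R$ and $|\langle w_{ib},\hat\mu_i-\hat\mu_b\rangle|>\varepsilon$ for all $b\in\mathcal R$.

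The routine fails if the rule has nothing to propose, or if it is about to exceed $c_1K$ proposals or $c_1B$ pulls. Here $c_1$ is a large numerical constant. There are two rules.

*Rule One.* Go through the candidates once, resuming at each call after the last one examined. Put $y=10\log(K)/m$. A candidate $i$ in the cell of $b$ takes tests $r=1,\dots,r_0=\lceil\log(M/K)\rceil$ until it fails one. Test $r$ draws four fresh batches of $rt$ samples from each of $i$ and $b$. The first three give a direction $w$, and the fourth gives a difference of means $Y$. The test is passed if $\langle w,Y\rangle>4\sigma\sqrt{y/t}$. A candidate that passes all tests is proposed.

*Rule Pool*, with a parameter $\kappa\ge1$. At the first call, draw four further batches of $t$ samples from every candidate. For disjoint $k$-sets $U,U'$ of candidates, each batch gives a difference between the averages over $U$ and over $U'$. Let $w_{UU'}$ be $\mathrm{Dir}_{kt}$ of the first three differences. The *score* of $(U,U')$ is the inner product of $w_{UU'}$ with the fourth.

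- If some cell has more than $24\kappa k$ members, propose a uniform member of it.
- Otherwise, take the pair $(U,U')$ of highest score among those contained in a single cell, say that of $b$. Compute fresh means $\tilde\mu_i$ of $t$ samples for $i\in U\cup U'\cup\{b\}$. Propose the $i\in U\cup U'$ that maximizes $|\langle w_{UU'},\tilde\mu_i-\tilde\mu_b\rangle|$.

**Certify subroutine.** $\mathrm{Certify}(B,\delta',b_1,\dots,b_K)$ draws three batches of $\lceil B/K\rceil$ samples from each $b_j$ and computes the directions $w_{jj'}$. It then computes a fresh mean $\hat\mu_a$ of $I=\lceil B/N\rceil$ samples for every arm. Arm $a$ *matches* $j$ if
$$
|\langle w_{jj'},\hat\mu_a-\hat\mu_{b_j}\rangle|\le\varepsilon':=4\sigma\sqrt{\log(N/\delta')/I}\quad\text{for all }j'\ne j.
$$
If every arm matches exactly one index, the routine returns the resulting partition. Otherwise it fails.

**SPC algorithm.** Let $B_0=N+T_{\rm cl}+T_{\rm one}\wedge T_{\rm pool}$, computed from $D_v$ and $\theta$. Round $p=0,1,\dots$ uses $B_p=2^pB_0$ and $\delta_p=\delta/(2(p+1)^2)$.

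1. Run $\mathrm{Search}(B_p,\theta,\cdot)$ with each of the two rules.
2. If a search returns a list, run $\mathrm{Certify}(B_p,\delta_p,\cdot)$ on the first such list. If this returns a partition, output it and stop.

### 4.2 Main algorithm SPC\*

The adaptive algorithm SPC\* takes $B_0=N$. In step 1 it runs $\mathrm{Search}(\omega_iB_p,\theta_i,\cdot)$ with both rules, for
$$
\theta_i=\frac{1}{2^iK}\vee\frac1N,\qquad \omega_i=\frac1{(i+2)\log^2(i+2)},\qquad i=0,\dots,\lceil\log_2(N/K)\rceil.
$$

To state the guarantees, let $T_{\rm search}=T_{\rm one}\wedge T_{\rm pool}$ if no group has more than $\kappa\theta N$ arms, and $T_{\rm search}=T_{\rm one}$ otherwise.

**Theorem 4.1.** *There is a numerical constant $C$ such that the following holds for all $\delta\in(0,1)$ and $\kappa\ge1$.*

*(i) SPC is $\delta$-PAC on $\mathcal E(v,\theta)$. On this class, with $D=D_v$,*
$$
\mathbb E_\nu[\tau]\le C\,(N+T_{\rm cl}+T_{\rm search}).
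$$

*(ii) SPC\* is $\delta$-PAC on all environments. With $D=D_\nu$, $\theta=\theta_*$ and $\Lambda=3+\log_2\frac1{K\theta_*}$,*
$$
\mathbb E_\nu[\tau]\le C\Lambda\log^2(\Lambda)\,(N+T_{\rm cl}+T_{\rm search})+C\,T_{\rm cl}\,\frac{\log\log(e^e+T_{\rm cl}/N)}{L}.
$$

*(iii) Both algorithms perform at most $\tau\,d\log(2d)\,K^{C\log(2\kappa)}$ arithmetic operations.*

With $\kappa=1/\theta$, the condition on the largest group always holds. Theorems 3.1 and 4.1 therefore give the following.

**Corollary 4.2.** *For $\delta\le1/12$ and $\mathcal E(v,\theta)\neq\emptyset$, the minimax budget $T^*(\delta,\mathcal E(v,\theta))$ is of order (3).*

## 5 Discussion

**Optimality of SPC.** Suppose that the largest group is at most $\kappa$ times the smallest, with $\kappa$ a constant. Then $\theta_*\ge1/(\kappa K)$. Since $m\log(1/\theta_*)\le NL/K$, we get $T_{\rm pool}\le\kappa T_{\rm cl}$. So SPC\* runs in polynomial time, and its expected budget is $O(N+T_{\rm cl})$ whenever $T_{\rm cl}\le Ne^{N/\delta}$. By Lemma A.1, this is optimal even for groups whose sizes differ by at most one. For $v=v^{(s)}$, the rate is
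$$
N+\frac{\sigma^2}{\Delta^2}\Big[NL+Ks\log\Big(1+\frac1s\sqrt{\frac{dNL}K}\Big)\Big].
$$

For general $\theta$ and $s\le d^{0.49}$, we have $\psi_x(s)\asymp x+s\log(2d)$ for $x\ge1/4$. Since $K\le1/\theta$ and $m\log(1/\theta)/\theta\le NL$, (3) and (5) give (4). In particular, the factor $\log K$ in the last term of (1) disappears.

**Further comparison with [2].** Taking $s=d$ in (2) gives $D_u(x)\le\sigma^2(x+\sqrt{dx})/\|u\|^2$. Hence $N+T_{\rm cl}+T_{\rm one}$, computed from $D_\nu$, is at most of order (1) on every environment covered by [2]. For $v=v^{(d)}$, the rate (3) is of order
$$
N+\frac{\sigma^2}{\Delta^2}\Big[NL+\sqrt{dKNL}+\frac{\sqrt{dm\log K}}\theta\Big].
$$
Thus the last term of (1), which [2] conjectured could be reduced, is needed when only the Euclidean gap is known.

The adaptive algorithm of [2] pays a factor logarithmic in the unknown gap, whereas SPC\* pays a doubly logarithmic term. The two guarantees are of different kinds: theirs holds with probability $1-\delta$, and ours holds in expectation.

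**Comparison to batch clustering.** It was shown in [2] that active sampling removes the computational barrier caused by many groups. For groups of comparable sizes, our results show that sparsity creates no barrier either, in contrast with the batch setting [3, 4].

**Conclusion and limitations.** We have characterized the minimax expected budget for every separation profile and every minimal group size. When one group is much larger than the smallest, we attain $T_{\rm pool}$ only with a factor $K^{O(\log(1/\theta))}$ in the running time. Polynomial time gives $T_{\rm one}\lesssim mT_{\rm pool}$, and we do not know whether this loss is necessary. We do not claim that the adaptation costs in Theorem 4.1(ii) are optimal. Our constants are large, including the one in the exponent of the running time, and we report no experiments. As in [2], both $K$ and $\sigma$ are known.

## A Proof of the lower bound

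By scaling, take $\sigma=1$ and standard Gaussian noise. Fix a $\delta$-PAC strategy on $\mathcal E(v,\theta)$ with worst-case expected budget $T<\infty$, and write $D=D_v$. Theorem 3.1 follows from two lemmas.

**Lemma A.1.** *We have $T\gtrsim N+T_{\rm cl}$. This holds even if the class is restricted to partitions whose group sizes differ by at most one.*

**Lemma A.2.** *We have $T\gtrsim T_{\rm one}\wedge T_{\rm pool}$.*

We use the second moment method [15]. Write $\bar\chi(P\|Q)=\int dP^2/dQ=1+\chi^2(P\|Q)$. By Cauchy–Schwarz, every event $F$ satisfies
$$
P(F)^2\le Q(F)\,\bar\chi(P\|Q),\qquad |P(F)-Q(F)|\le\tfrac12\sqrt{\chi^2(P\|Q)}.\tag{7}
$$

### A.1 A prior on the centers

Consider a prior $\gamma$ on $\mathbb R^d$ and a finite table of vectors. For a set $\mathcal I$ of positions in the table, define the law $P_{\mathcal I}$ as follows. Draw $\mu\sim\gamma$, fill the table with independent standard Gaussian vectors, and add $\mu$ at the positions in $\mathcal I$.

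**Lemma A.3.** *For any $x_1,x_2>0$, there is a prior $\gamma$ with three properties.*

*(a) Every vector in its support dominates $v$ and has sup-norm at most $\sqrt2\|v\|$.*

*(b) It is uniform on an orbit of a finite group of orthogonal maps.*

*(c) For $x\in\{x_1,x_2\}$ and $|\mathcal I|,|\mathcal J|\le D(x)/8$,*
$$
\log\bar\chi(P_{\mathcal I}\|P_{\mathcal J})\le808\,\frac{x\,|\mathcal I\triangle\mathcal J|}{D(x)}.
$$

*Proof.* Order $|v_1|\ge\dots\ge|v_d|$. Put $d'=\lceil d/2\rceil$ and $\alpha_i=\sqrt2|v_i|$ for $i\le d'$. Take disjoint blocks of coordinates with sizes $b_1,\dots,b_{d'}\ge1$, chosen below. Independently in each block $i$, place $\pm\alpha_i$ with a uniform sign at a uniform position. All other entries are zero. Property (a) holds because $\|v\|^2\le2\|v\|_{(d')}^2$. Property (b) holds for the group of signed permutations within blocks.

*Step 1: one block.* Fix $x$ and put $t=D(x)/8$, $z_i=t\alpha_i^2$, $y_i=z_ie^{z_i}$ and $\beta=|\mathcal I\triangle\mathcal J|/t$. Restrict the table to block $i$, and let $\mathcal L_{\mathcal I}=dP_{\mathcal I}/dP_\emptyset$. Since the prior is centered, Jensen's inequality gives $\mathcal L_{\mathcal J}\ge e^{-z_i/2}$. For independent draws $\mu,\mu'$ of the block,
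$$
\mathbb E_\emptyset[\mathcal L_{\mathcal I}\mathcal L_{\mathcal J}]=\mathbb Ee^{|\mathcal I\cap\mathcal J|\langle\mu,\mu'\rangle}=1+\phi(|\mathcal I\cap\mathcal J|),\qquad\phi(r)=\frac{\cosh(r\alpha_i^2)-1}{b_i}.
$$
The $\chi^2$ divergence of the block is therefore
$$
\mathbb E_\emptyset\frac{(\mathcal L_{\mathcal I}-\mathcal L_{\mathcal J})^2}{\mathcal L_{\mathcal J}}\le e^{z_i/2}\big[\phi(|\mathcal I|)+\phi(|\mathcal J|)-2\phi(|\mathcal I\cap\mathcal J|)\big]\le e^{z_i/2}\beta t\,\phi'(t)\le\frac{\beta y_i^2}{b_i},
$$
where we used $\sinh z\le ze^z$. By joint convexity, it is also at most its value for a fixed $\mu$, namely $e^{\beta z_i}-1$. The blocks are independent, so
$$
\log\bar\chi(P_{\mathcal I}\|P_{\mathcal J})\le\beta\sum_{i\le d'}\min\{z_i,\ y_i^2/b_i\}.\tag{8}
$$

*Step 2: the sum over blocks.* Put $R=\sqrt{dx}$. By (2), $z_1+\dots+z_s\le\psi_x(s)/4$ for all $s\le d'$. Let $s_0$ be the largest $s\le d'$ with $s\log(1+R/s)\le x$, or $0$ if there is none. Then $\sum_{i\le s_0}z_i\le x/2$.

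For $i>s_0$, we have $\psi_x(i)\le2i\log(1+R/i)\le2R$. As $(z_i)$ is nonincreasing, this gives $z_i\le\frac12\log(1+R/i)$ and $\sum_{i>s_0}z_i\le R/2$. Treating $i>R$ and $i\le R$ separately,
$$
W:=\sum_{i>s_0}y_i\le\frac{\sqrt2R}2+\int_0^R\frac12\log\Big(\frac{2R}r\Big)\sqrt{\frac{2R}r}\,dr\le5R.
$$
Start from $b_i=1$. For each of the two values of $x$, add $\lfloor dy_i/(4W)\rfloor$ to $b_i$ for $i>s_0$ (add nothing if $W=0$). The total size is at most $d'+\lfloor d/2\rfloor=d$. For each $x$, we get $\sum_{i>s_0}y_i^2/b_i\le4W^2/d\le100x$. So (8) is at most $101\beta x$, which is (c). ∎

Below, each center has the form $C_l$ or $C_l+\mu$, with $\mu\sim\gamma$ and *offset* $C_l=4l\|v\|e_1$, $l\in\mathbb N$. By (a), two centers with distinct offsets differ by at least $\|v\|$ in the first coordinate. Their difference thus dominates $v$.

### A.2 First lower bound: proof of Lemma A.1

Use Lemma A.3 with $x_1=x_2=x=NL/K$. Fix $K$ sizes in $\{\lfloor N/K\rfloor,\lceil N/K\rceil\}$ that sum to $N$. They are at least $\theta N$, because the class is nonempty. Let $G$ be a uniform labelled partition with these sizes. For $l\le\lfloor K/2\rfloor$, groups $2l-1$ and $2l$ have centers $C_l+\mu_l$ and $C_l$, with independent $\mu_l\sim\gamma$. If $K$ is odd, the last group has its own offset.

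Draw $l$ uniformly, then $a\in G_{2l-1}$ and $b\in G_{2l}$ uniformly. Let $G'$ be $G$ with $a$ and $b$ swapped. The pair $(G,G')$ is exchangeable. Put $u=\lfloor45T/N\rfloor$ and $t=\lfloor30T/K\rfloor$. Let $F$ be the event that the strategy returns $G$, after at most $u$ pulls of $\{a,b\}$ and at most $t$ pulls of $G_{2l-1}\setminus\{a\}$. We will use $\lfloor K/2\rfloor\ge K/3$ and $\lfloor N/K\rfloor\ge2\vee\frac{2N}{3K}$.

If the true partition is $G$, the two pull counts have means at most $4.5T/N$ and $3T/K$. By Markov's inequality, $F$ has probability at least $1-\frac1{12}-0.2\ge0.7$.

Now suppose that the true partition is $G'$. All groups have at least two arms, so every swap changes the unlabelled partition, and at most two swaps give the same one. Hence $F$ has probability at most
$$
\frac{2\delta}{\lfloor K/2\rfloor\lfloor N/K\rfloor^2}\le\frac{4.5\,\delta}N.
$$

Condition on $(G,l,a,b)$. Prepare a table with $t$ observations for $G_{2l-1}\setminus\{a\}$, $u$ for $a$, and $u$ for $b$, all centered at $C_l$. The event $F$ is determined by this table and by independent variables whose law is the same under $G$ and $G'$. The two laws of the table are $P_{\mathcal I}$ and $P_{\mathcal J}$, with
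$$
|\mathcal I|=|\mathcal J|=t+u\le53T/K,\qquad|\mathcal I\triangle\mathcal J|=2u.
$$
By (7) and Jensen's inequality, $0.49\le4.5(\delta/N)\,\bar\chi(P_{\mathcal I}\|P_{\mathcal J})$. As $L\ge\log48$, this gives $\log\bar\chi(P_{\mathcal I}\|P_{\mathcal J})\ge L/3$.

In particular $u\ge1$, so $T\ge N/45$. By Lemma A.3(c), either $53T/K>D(x)/8$, or
$$
\frac L3\le\frac{808\cdot90\,LT}{K\,D(x)}.
$$
In both cases $T\gtrsim KD(x)=T_{\rm cl}$. ∎

### A.3 Second lower bound: proof of Lemma A.2

Let $c_2\le1/4$ be a small numerical constant. If $\theta>c_2/K$, then $T_{\rm pool}\le T_{\rm cl}/c_2$, and Lemma A.1 applies. So assume $\theta\le c_2/K$. Several numerical inequalities below hold because $\theta\le c_2$ is small.

**Step 1: construction of the environments.** Put $\lambda=\log K$, $h=\log(1/\theta)$, $k=\lceil m/200\rceil$ and $\eta=10^{-6}$. We distinguish two cases.

- If $\lambda<200$, set $q=1$. In this case $k=1$.
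- If $\lambda\ge200$, set $q=\lfloor\sqrt K\rfloor$. In this case $k\le\lambda/100$.

In both cases $k\le\theta N$. Use Lemma A.3 with $x_1=\lambda/k$ and $x_2=kh$, and set
$$
n=\Big\lfloor\frac k{8q\theta}\Big\rfloor,\qquad t_0=\eta\min\Big\{D\Big(\frac\lambda k\Big),\frac{D(kh)}k\Big\},\qquad t=\lfloor t_0\rfloor.
$$
Since $q\le\theta^{-1/2}$ and $k\le1+h$, we have $n\ge k/(16q\theta)\ge10k$ and
$$
4k^2/(n-k)\le\theta^{1/3}.\tag{9}
$$
By (6), $qnt_0\gtrsim T_{\rm one}\wedge T_{\rm pool}$. We assume that $T\le\eta qnt_0$ and derive a contradiction.

A *site* has its own offset $C_l$ and consists of $n$ *bundles* of $\lceil\theta N/k\rceil$ arms each. In an *empty* site, all arms have mean $C_l$. In an *occupied* site, a uniform set of $k$ bundles has mean $C_l+\mu$ instead, with $\mu\sim\gamma$. These choices are independent across sites.

If $\lambda<200$, we use one occupied site. Otherwise we use $2q$ sites, of which $q$ are occupied. We add groups of $\lceil\theta N\rceil$ arms at new offsets until there are $K$ groups. The sites use at most $N/2$ arms, and so do the added groups. Any remaining arms get as their mean the offset of the first site, without joining a bundle. All these environments lie in $\mathcal E(v,\theta)$.

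**Step 2: the reference run.** Single out one site. Let $X=(X_a)_{a\in[n]}$ be a table with $t$ observations per bundle, centered at the offset. Let $Q_S$ be its law when the bundles in $S$ are shifted by a common $\mu\sim\gamma$. Lemma A.3(c) gives
$$
\bar\chi(Q_S\|Q_{S'})\le\theta^{-|S\triangle S'|/1000}\qquad\text{for }|S|,|S'|\le2k,\tag{10}
$$
$$
\bar\chi(Q_{\{a\}}\|Q_\emptyset)\vee\bar\chi(Q_\emptyset\|Q_{\{a\}})\le e^{\lambda/(1000k)}.\tag{11}
$$
In the *reference run*, the first $t$ pulls of each bundle of this site are read from $X$. Later pulls are drawn as if the site were empty. Let $H$ be the set of bundles pulled more than $t$ times, hence more than $t_0$ times.

When $X\sim Q_S$, couple the reference run with a true run in which $S$ is shifted, using the same table and the same noise. The two runs coincide on the event $\{S\cap H=\emptyset\}$.

**Step 3: the case $\lambda<200$.** Interrupt the strategy before it exceeds $nt_0/10$ pulls, so that $|H|\le n/10$. Let $\hat a$ be the first bundle that forms a group of the output by itself, and let $\hat a$ be arbitrary if there is none. Let $a$ be the shifted bundle. In the true run, $\hat a=a$ with probability at least $\frac{11}{12}-10\eta>0.9$.

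In the reference run under $Q_\emptyset$, the bundle $a$ is independent of the run. So $a\notin H\cup\{\hat a\}$ with probability at least $0.8$. By (7) and (11), this probability is at least $0.55$ under $Q_{\{a\}}$. On this event the true run has $\hat a\ne a$, a contradiction.

**Step 4: planting $2k$ bundles.** From now on $\lambda\ge200$. Let $O$ be a uniform set of $q$ occupied sites, and single out a uniform site $j\notin O$. Let $\hat O$ be the set of sites whose arms are not all in one group of the output. Let $F$ be the event that the strategy stops with $\hat O=O$.

Under $Q_\emptyset$, the reference run is a true run on an environment of the class. The site $j$ is uniform among its $q$ empty sites. So $F$ has probability at least $11/12$, and $\mathbb E|H|\le T/(qt_0)\le\eta n$. For an independent uniform bundle $a$,
$$
\mathbb P(F,\ a\notin H)\ge0.9\qquad\text{when }X\sim Q_\emptyset.\tag{12}
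$$

A single shifted bundle may be detectable, so we first tilt its law. Let $\mathcal L(X_a)=dQ_{\{a\}}/dQ_\emptyset$, and define
$$
p_0=Q_\emptyset(\mathcal L\ge\theta^{1/50}),\qquad f=\frac{\mathbf 1\{\mathcal L\ge\theta^{1/50}\}}{p_0\,\mathcal L}.
$$
By (10), $\mathbb E_\emptyset[1/\mathcal L]\le\theta^{-1/1000}$. Markov's inequality gives $p_0\ge0.995$, and hence $f\le\theta^{-1/40}$.

By Lemma A.3(b), $\mathcal L$ is invariant under an orthogonal group that acts transitively on the support of $\gamma$. So the mean of $f(X_a)$, given that $X_a$ is shifted by $\mu$, does not depend on $\mu$. It therefore equals $\mathbb E_\emptyset[\mathcal Lf]=1$. Consequently,
$$
d\tilde Q_V=\prod_{a\in V}f(X_a)\,dQ_V
$$
is a probability law under which the bundles remain independent given $\mu$. Each $X_a$, $a\in V$, has marginal law $Q_\emptyset(\cdot\mid\mathcal L\ge\theta^{1/50})$. From this and (10),
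$$
\bar\chi(\tilde Q_{\{a\}}\|Q_\emptyset)=1/p_0\le1.01,\qquad\bar\chi(\tilde Q_V\|Q_\emptyset)\le\theta^{-|V|/12}\quad(|V|\le2k).
$$

Let $V$ be a uniform $2k$-set containing $a$, and let $V'$ be an independent copy given $a$. By (9), $\mathbb P(|V\cap V'|\ge1+i)\le\theta^{i/3}$. Integrating out the bundles of $V\triangle V'$ gives $\int d\tilde Q_V\,d\tilde Q_{V'}/dQ_\emptyset=\bar\chi(\tilde Q_{V\cap V'}\|Q_\emptyset)$. Hence, for each $a$,
$$
\bar\chi(\mathbb E_V\tilde Q_V\|Q_\emptyset)\le1.01+\sum_{i\ge1}\theta^{i/3-(i+1)/12}\le1.04.
$$
By (7) and (12), the event $\{F,\ a\notin H\}$ has probability at least $0.8$ when $X\sim\tilde Q_V$. Given $V$ and the run, $a$ is uniform in $V$. So the event
$$
F'=F\cap\{|V\setminus H|\ge k\}
$$
satisfies $0.8\le\mathbb P(F')+\frac12(1-\mathbb P(F'))$, that is, $\mathbb P(F')\ge0.6$.

**Step 5: removing the tilt and half of the bundles.** Under $\tilde Q_V$, (11) gives $\mathbb Ef(X_a)\le p_0^{-2}e^{\lambda/(1000k)}$ for $a\in V$. By Jensen's inequality, $\mathbb E\log(1+f(X_a))\le1+\lambda/(1000k)$. By Markov's inequality, $\prod_{a\in V}f(X_a)\le e^{20k+\lambda/50}$ with probability at least $0.9$. Changing measure on the intersection of this event with $F'$,
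$$
\mathbb P(F')\ge\tfrac12e^{-20k-\lambda/50}\qquad\text{when }X\sim Q_V.
$$

We now subsample, in the spirit of finite de Finetti theorems [16]. Let $S$ be a uniform $k$-subset of $V$. On $F'$, it avoids $H$ with probability at least $\binom{2k}k^{-1}\ge4^{-k}$. Since $k\le\lambda/100$,
$$
\mathbb P(F,\ S\cap H=\emptyset)\ge\tfrac12e^{-0.24\lambda}\qquad\text{when }X\sim Q_V.
$$

Given $S$, the set $U=V\setminus S$ is a uniform $k$-subset of the complement of $S$. Let $U'$ be an independent copy. Integrating out the bundles of $U\triangle U'$, and using (9) and (10),
$$
\bar\chi(\mathbb E_UQ_{S\cup U}\|Q_S)=\mathbb E\,\bar\chi(Q_{S\cup(U\cap U')}\|Q_S)\le1+\sum_{i\ge1}\theta^{i/3-i/1000}\le2.
$$
Applying (7) to the joint law of $(S,X)$ gives
$$
\mathbb P(F,\ S\cap H=\emptyset)\ge\tfrac18e^{-0.48\lambda}\qquad\text{when }X\sim Q_S.\tag{13}
$$

**Step 6: conclusion.** Run the strategy with all $q+1$ sites of $O\cup\{j\}$ occupied. This environment has $K+1$ groups, but the run is still well defined. By the coupling of Step 2 and (13), $F$ has probability at least $\frac18e^{-0.48\lambda}$.

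Given $O\cup\{j\}$ and the run, $j$ is uniform in $O\cup\{j\}$. At most one of its values gives $\hat O=O$. So $F$ has probability at most $1/(q+1)\le e^{-\lambda/2}$. This forces $e^{0.02\lambda}\le8$, which is false for $\lambda\ge200$. ∎

## B Analysis of the subroutines

**Lemma B.1 (Analysis of Dir).** *There is a numerical constant $c_0$ with the following property. Let $Y,Y',Y''$ be independent, with mean $u\ne0$ and variance proxy $2\sigma^2/n$. If $x\ge1$ and $n\ge c_0D_u(x)$, then with probability at least $1-e^{-x}$,*
$$
\langle\mathrm{Dir}_n(Y,Y',Y''),u\rangle\ge\sigma\sqrt{x/n}.
$$

**Lemma B.2 (Analysis of Search).** *On any environment, Search returns a list containing two arms of one group with probability at most $2M^{-5}$. Suppose that $\theta\le\theta_*$, and take $D=D_\nu$. For $C$ large enough, Search returns one arm of each group with probability at least $0.9$ in either of these cases:*

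- *the rule is One, and $B\ge C(N+T_{\rm cl}+T_{\rm one})$;*
- *the rule is Pool, $B\ge C(N+T_{\rm cl}+T_{\rm pool})$, and no group has more than $2\kappa\theta N$ arms.*

**Lemma B.3 (Analysis of Certify).** *Let $B\ge N$ and $\delta'\le1/2$. Certify uses at most $8B$ pulls. For any input list, it returns a wrong partition with probability at most $\delta'$. If the list has one arm of each group and $B\ge288c_0K\,D_\nu(\frac NK\log\frac N{\delta'})$, it returns $G^*$ with probability at least $0.9$.*

### B.1 Proof of Lemma B.1

Rescale so that the variance proxy is $1$. The penalty in Dir becomes $2\sqrt j$. We prove that, for every $x\ge1$,
$$
\|u\|_{(s)}\ge110\sqrt{\psi_x(s)}\ \text{ for some }s\quad\Longrightarrow\quad\mathbb P\big(\langle\mathrm{Dir},u\rangle\ge\sqrt x\big)\ge1-7e^{-x}.\tag{14}
$$
Applying (14) at $3x$ gives the lemma with $c_0=6\cdot110^2$. Write $Z,Z',Z''$ for the three noises, and put $R=\sqrt{dx}$, $\ell=\log(1+R/s)$ and $\psi=x+s\ell$.

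**Step 1: choice of a scale.** We find $j$ such that
$$
q_j\ge s,\qquad x+j\le2\psi,\qquad q_j(x+j)\le48\psi^2,\tag{15}
$$
and such that either $q_j=d$ or $\log(ed/q_j)\le4\ell$.

If $s\ge R$, then $s\ell\ge R/2$, and $j=0$ works.

If $s<R$, then $\ell\ge1/2$, and we take $j=\lfloor2\ell\wedge\log(d/s)\rfloor$. The first two parts of (15) are immediate, and $\log(ed/q_j)\le1+j\le4\ell$. Moreover,
$$
q_j\le2e\max\{de^{-2\ell},s\}\le6\max\{s^2/x,\ s\}.
$$
The third part follows from $(s^2/x)(x+j)\le s^2(1+2\ell)\le8\psi^2$ and $s(x+j)\le4\psi^2$.

**Step 2: screening.** Write $Q=Q_j$, $q=q_j$ and $\rho=\|u_Q\|$. We show that $\rho\ge100\sqrt\psi$ with probability at least $1-2e^{-x}$. This is clear if $q=d$.

Otherwise, let $A$ index the $s$ largest entries of $u$ in absolute value, and put $r=|A\setminus Q|$. If $r=0$ there is nothing to prove. Among the $q-s+r$ elements of $Q\setminus A$, let $A'$ consist of the $r$ with the smallest $|Z_i|$. Then $\|Z_{A'}\|^2\le(s/q)\|Z\|_{(q)}^2$.

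By the definition of $Q$, $\|Y_{A\setminus Q}\|\le\|Y_{A'}\|$. Hence $\|u_{A\setminus Q}\|\le\|u_{A'}\|+\|Z_A\|+\|Z_{A'}\|$. Since $A\cap Q$ and $A'$ are disjoint subsets of $Q$,
$$
\|u_A\|\le\rho+\|Z_A\|+\|Z_{A'}\|.
$$
By Lemma D.1, with probability at least $1-2e^{-x}$, both noise terms are at most $\sqrt{6s\log(ed/q)+4x}\le5\sqrt\psi$. This proves the claim.

**Step 3: projection.** Condition on $Y$, with $\rho\ge100\sqrt\psi$. By Lemma D.1, with probability at least $1-2e^{-x}$,
$$
\langle Y'_Q,u\rangle\ge\rho^2-\rho\sqrt{2x}\ge\rho^2/2,\qquad\|Y'_Q\|\le\rho+\sqrt{2q+4x}\le4(\rho\vee\sqrt q).
$$
With (15), this gives $\langle w_j,u\rangle\ge\frac18\min\{\rho,\rho^2/\sqrt q\}\ge8\sqrt{x+j}$.

**Step 4: selection.** Condition on $Y$ and $Y'$. The bounds $|\langle w_i,Z''\rangle|\le\sqrt{2x}+2\sqrt i$ hold for all $i$, except with probability $\sum_{i\ge0}2e^{-x-2i}\le3e^{-x}$. The selected index $\hat\jmath$ then satisfies
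$$
\langle w_{\hat\jmath},u\rangle\ge\langle w_j,Y''\rangle-2\sqrt j-\sqrt{2x}\ge8\sqrt{x+j}-4\sqrt j-2\sqrt{2x}\ge\sqrt x.
$$
This proves (14). ∎

### B.2 Proof of Lemma B.2

We may assume that $B\ge M$. The definitions give
$$
m\le k\le34m,\qquad2K\vee\theta^{-1}\le M\le\frac{3k}\theta\wedge6N,\qquad Kk\le2M,\qquad KJ\le2Mt\le4B.\tag{16}
$$
In particular $\log M\lesssim\log(1/\theta)$. For the analysis, draw the promotion batches of all candidates in advance, so that every $w_{ii'}$ is defined. Write $\mu_i$ for the mean of candidate $i$. Call a candidate *new* if its group is not currently represented in $\mathcal R$.

**Step 1: soundness.** Let $\Omega_1$ be the event that
$$
|\langle w_{ii'},(\hat\mu_a-\mu_a)-(\hat\mu_b-\mu_b)\rangle|\le\varepsilon\quad\text{for all candidates }i\ne i'\text{ and }a,b.
$$
The directions are independent of the $\hat\mu$'s. By Lemma D.1, $\mathbb P(\Omega_1^c)\le M^4\cdot2M^{-9}$. On $\Omega_1$, only new candidates are accepted. This proves the first assertion.

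**Step 2: the cells.** Let $\Omega_2$ be the event that each group has at least $k$ candidates and, for rule Pool, at most $12\kappa k$. It is certain when all arms are candidates. Otherwise, Chernoff's bounds give $\mathbb P(\Omega_2^c)\le K(e^{-k/4}+e^{-2k})\le0.01$.

Let $\Omega_3$ be the event that $\langle w_{ii'},\mu_i-\mu_{i'}\rangle\ge5\varepsilon$ whenever $\mu_i\ne\mu_{i'}$. Apply Lemma B.1 with $n=J$ and $x=1800(M/K)\log M\lesssim NL/K$. Its hypothesis holds because $B\ge CT_{\rm cl}$. We get $\mathbb P(\Omega_3^c)\le M^2e^{-x}\le0.001$.

On $\Omega_1\cap\Omega_3$, every new proposal is accepted. A candidate from a represented group lies in the cell of its representative, so a candidate in no cell is new. No group meets the cells of two representatives $b\ne b'$. Indeed, along $w_{bb'}$, its center would be within $2\varepsilon$ of both $\mu_b$ and $\mu_{b'}$, contradicting $\Omega_3$.

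Therefore, whenever the rule is called, the cells partition the candidates and are unions of groups. In the cell of $b$, every candidate whose mean differs from $\mu_b$ is new.

We now condition on the candidates and the data that define these events, and assume that the events hold. We ignore the caps on proposals and pulls until Step 5.

**Step 3: rule One.** A candidate that is not new is tested against an arm of the same mean. It passes test $r$ with probability at most $e^{-4ry}$. Its tests cost at most $\sum_r8rt\,e^{-4(r-1)}\le9t$ pulls in expectation, and it is proposed with probability at most $e^{-4r_0}\le K/M$.

Since $B\ge CT_{\rm one}$, we have $t\ge81c_0D(y)$, and so $rt\ge c_0D(81ry)$. By Lemma B.1, the direction in test $r$ of a new candidate has margin at least $9\sigma\sqrt{y/t}$, except with probability $e^{-81ry}$. Given the past, a new candidate thus fails some test with probability at most
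$$
\sum_{r\ge1}(e^{-81ry}+e^{-4ry})\le e^{-y}\le\tfrac12.
$$
There are fewer than $K$ acceptances, so at most $2K$ new candidates are tested in expectation. Each costs at most $8r_0^2t$ pulls, and $Kr_0^2\lesssim M$. In total, the expected number of proposals is at most $2K$, and the expected number of pulls is $O(Mt+KJ)=O(B)$.

The scan can end with a group unrepresented only if all its candidates failed while new. This has probability at most $Ke^{-ky}\le K^{-9}\le0.002$.

**Step 4: rule Pool.** Let $\bar\mu_U$ be the average of the means in $U$. Let $\Omega_4$ be the event that the following hold for all disjoint $k$-sets $U,U'$:

- the score is within $\varepsilon$ of $\langle w_{UU'},\bar\mu_U-\bar\mu_{U'}\rangle$;
- the latter is at least $7\varepsilon$ if $U$ and $U'$ are contained in two distinct groups.

Each batch difference has variance proxy $2\sigma^2/(kt)$. Also $kt\ge\theta B/3\ge c_0D(1764k\log M)$, because $B\ge CT_{\rm pool}$. Lemmas D.1 and B.1 give
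$$
\mathbb P(\Omega_4^c)\le M^{2k}\big(2M^{-9k}+M^{-1764k}\big)\le0.001.
$$
Condition also on these four batches, with $\Omega_4$ holding. We claim that each proposal of the rule is new with conditional probability at least $1/2$. For a cell with more than $24\kappa k$ members, this follows from $\Omega_2$.

Otherwise, since $|\mathcal R|<K$, some cell contains two groups, each with at least $k$ candidates. The highest score is then at least $6\varepsilon$, and the selected pair satisfies $\langle w_{UU'},\bar\mu_U-\bar\mu_{U'}\rangle\ge5\varepsilon$. So some $i\in U\cup U'$ has $|\langle w_{UU'},\mu_i-\mu_b\rangle|\ge2.5\varepsilon$.

Except with probability $4kM^{-9}\le1/2$, all the fresh estimates of these projections are accurate to $\varepsilon$. The maximizer then has an estimate of at least $1.5\varepsilon$ in absolute value. Its mean differs from $\mu_b$, so it is new. This proves the claim.

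The expected number of proposals is thus at most $2K$. Each costs at most $(2k+1)t+3J$ pulls. By (16), the expected total is $O(B)$.

**Step 5: conclusion.** For a large numerical $c_1$, Markov's inequality shows that a cap is reached with conditional probability at most $0.05$. The failure probabilities above sum to less than $0.1$. ∎

### B.3 Proof of Lemma B.3

The budget is $3K\lceil B/K\rceil+N\lceil B/N\rceil\le8B$. There are at most $NK^2$ projections $\langle w_{jj'},\hat\mu_a-\hat\mu_{b_j}\rangle$. Given the directions, each deviates from its mean by more than $\varepsilon'$ with probability at most $2(\delta'/N)^4$. So, with probability at least $1-\delta'^4$, none does. Assume this event.

Every arm of mean $\mu_{b_j}$ then matches $j$. If the routine returns a partition, each arm matches one index only, so the means $\mu_{b_j}$ are distinct. They are therefore the $K$ centers, and the partition is $G^*$.

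For the last assertion, apply Lemma B.1 with $n=\lceil B/K\rceil\le2NI/K$ and $x=288\frac NK\log\frac N{\delta'}$. Except with probability $K^2e^{-x}$, we have $\langle w_{jj'},\mu_{b_j}-\mu_{b_{j'}}\rangle\ge3\varepsilon'$ for all $j\ne j'$. Then no arm of mean $\mu_{b_{j'}}$ matches $j\ne j'$. Finally, $\delta'^4+K^2e^{-x}\le0.1$. ∎

## C Analysis of SPC and SPC\*

We prove Theorem 4.1 for both algorithms at once. Put $\Gamma=N+T_{\rm cl}+T_{\rm search}$ for SPC, and multiply this by $\Lambda\log^2\Lambda$ for SPC\*. In both cases $\Gamma\ge B_0$.

**Probability of error.** By Lemma B.3, a wrong partition is output with probability at most $\sum_p\delta_p\le\delta$. We show next that the expected budget is finite, so both algorithms are $\delta$-PAC.

**Control of the budget.** Since $\sum_i\omega_i<\infty$, round $p$ uses $O(B_p)$ pulls. We claim that, given the past, it ends the algorithm with probability at least $3/4$ whenever
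$$
B_p\ge C\Gamma+C\,T_{\rm cl}\log(p+2)/L.\tag{17}
$$

For SPC\*, let $i$ be the first index with $\theta_i\le\theta_*$. Then $\theta_i\ge\theta_*/2$ and $i+2\le\Lambda$. By (6), replacing $\theta_*$ with $\theta_i$ changes $T_{\rm one}$ and $T_{\rm pool}$ by bounded factors. So for either algorithm, under (17), one of the searches satisfies the conditions of Lemma B.2 and succeeds with probability at least $0.9$.

By (16), the searches of index $i$ have $M\ge4\vee2^i$. Hence some search returns an incorrect list with probability at most $\sum_{i\ge0}4(4\vee2^i)^{-5}\le0.02$. Moreover,
$$
K\,D_\nu\Big(\frac NK\log\frac N{\delta_p}\Big)\le T_{\rm cl}\Big(1+\frac{3\log(p+2)}L\Big),
$$
so Certify succeeds on a correct list with probability at least $0.9$. This proves the claim.

Let $p_*$ be the first round that satisfies (17). All later rounds satisfy it too. Therefore
$$
\mathbb E[\tau]\lesssim\sum_{p\le p_*}B_p+\sum_{p>p_*}4^{-(p-p_*)}B_p\lesssim B_{p_*}.
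$$
If $p_*=0$, then $B_{p_*}\le\Gamma$. Otherwise, by minimality,
$$
B_{p_*}\le2C\Gamma+2C\,T_{\rm cl}\log(p_*+1)/L.
$$
If the second term is the larger one, then $2^{p_*}\le4C(T_{\rm cl}/B_0)\log(p_*+1)$, which gives $p_*\lesssim\log(e+T_{\rm cl}/B_0)$. In all cases,
$$
\mathbb E[\tau]\lesssim\Gamma+T_{\rm cl}\,\frac{\log\log(e^e+T_{\rm cl}/B_0)}L.
$$
For SPC we have $T_{\rm cl}\le B_0$, and for SPC\* we have $B_0=N$. This proves (i) and (ii).

**Running time.** One evaluation of Dir takes $O(d\log(2d))$ operations. A search that does not fail at once draws at least $M$ samples and makes $O(K)$ proposals. For each proposal, computing the cells takes $O(MK^2d)$ operations. Rule One evaluates Dir at most once per pull. For each proposal, rule Pool examines at most
$$
K\binom{\lfloor24\kappa k\rfloor}k^2\le K(24e\kappa)^{2k}=K^{O(\log(2\kappa))}
$$
pairs, since $k\le34\log K$. Certify draws at least $N$ samples and, beyond averaging them, takes $O(NK^2d\log(2d))$ operations. This proves (iii). ∎

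## D Concentration inequalities

**Lemma D.1.** *Let $Z\in\mathbb R^d$ be centered with variance proxy $1$. Fix $w\in\mathbb R^d$, $A\subset[d]$, $q\in[d]$ and $x>0$. Each of the following holds with probability at least $1-e^{-x}$:*
$$
\langle w,Z\rangle\le\|w\|\sqrt{2x},\qquad\|Z_A\|^2\le2|A|+4x,\qquad\|Z\|_{(q)}^2\le6q\log(ed/q)+4x.
$$

*Proof.* The first is Chernoff's bound. For the second, we linearize as in [17]. With $g$ an independent standard Gaussian vector in $\mathbb R^A$,
$$
\mathbb Ee^{\|Z_A\|^2/4}=\mathbb Ee^{\langle g,Z_A\rangle/\sqrt2}\le\mathbb Ee^{\|g\|^2/4}=2^{|A|/2},
$$
and Markov's inequality applies. The third follows from the second by a union bound over the at most $(ed/q)^q$ sets of size $q$. ∎
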